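\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sig}{\varSigma_{\!K}^+}
\newcommand{\htop}{h_{\mathrm{top}}}

\newtheorem*{thm-A}{Theorem A}
\newtheorem*{thm-B}{Theorem B}
\newtheorem*{thm-C}{Theorem C}
\newtheorem*{thm-D}{Theorem D}
\newtheorem*{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A Sharp Entropy Threshold and Universal Recurrent Signals for Discrete-time Linear Switched Systems with a Common Non-strict Lyapunov Matrix}
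\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_1,\dotsc,S_K\in\R^{d\times d}$, where $d,K\ge2$, have a common non-strict Lyapunov matrix, and suppose that $S_{\sigma_n}\dotsm S_{\sigma_1}\to0$ for at least one switching signal $\sigma$. We ask which other signals must then be stable. (1)~Every signal whose block entropy exceeds
\[
\log\Bigl(K-2+2\cos\frac{\pi}{2d+1}\Bigr)
\]
is stable, and every ergodic switching law with entropy above this number is almost surely exponentially stable. The threshold is best possible for all $d$ and $K$. If each $S_k$ is stable, it can be lowered to $\log\bigl(K\cos\frac{\pi}{d+1}\bigr)$, which is best possible for even $K$. (2)~A recurrent signal is stable for all such systems, in all dimensions, if and only if no finitely generated subgroup of infinite index in the free group on the $K$ letters contains infinitely many of its prefixes. For $K=2$, every Sturmian signal has this property. We also determine the irreducible Markov chains that have it almost surely, and we characterize the systems with a common non-strict Lyapunov matrix that are almost surely stable under every non-atomic ergodic law.
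\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec1}

\subsection{Motivations}
Fix integers $K\ge2$ and $d\ge1$, and let $\bS=(S_1,\dotsc,S_K)$ be a tuple of real $d\times d$ matrices, repetitions being allowed. Write $\Sig=\{1,\dotsc,K\}^{\mathbb N}$ for the space of switching signals and $\theta$ for its shift. Each $\sigma\in\Sig$ determines the dynamics
\begin{equation}\label{eq:sys}
x_n=S_{\sigma_n}x_{n-1},\qquad x_0\in\R^d,\quad n\ge1.
\end{equation}
For a word $w=w_1\dotsm w_n$ put $S_w=S_{w_n}\dotsm S_{w_1}$, and let $\sigma|n$ be the prefix of $\sigma$ of length $n$. The signal $\sigma$ is \emph{stable} for $\bS$ if $S_{\sigma|n}\to0$, and \emph{exponentially stable} if $\limsup\frac1n\log\|S_{\sigma|n}\|<0$. The signals that are not stable are called \emph{unstable}, and they form a set $\cU(\bS)$. We call $\bS$ \emph{stabilizable} if it has at least one stable signal; this is also known as uniform or consistent convergence \cite{SU}. The spectral radius is denoted by $\rho$.

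Our standing hypothesis is that $\bS$ has a common non-strict Lyapunov matrix:
\begin{equation}\label{eq:lyap}
P-S_k^TPS_k\ge0\quad(1\le k\le K)\qquad\text{for some }P=P^T>0.
\end{equation}
Thus no $S_k$ increases the norm $\|x\|_P=\sqrt{x^TPx}$. The vectors whose norm is preserved by $S_k$ form a subspace $\KK_k$.

Under \eqref{eq:lyap}, whether \emph{all} signals are stable is decided by finitely many periodic signals. This follows from the theorem of Lagarias and Wang on the Euclidean norm \cite{LW}, and Dai, Huang and Xiao \cite{DHX} gave short lists of periods for $K=2$ and $d=2,3$. If some signal is unstable, one wants to know which signals can still be relied on. Two kinds of sufficient conditions are proved in \cite{DHX}. The first continues the continuous-time work of Balde and Jouan \cite{BJ}: if each $S_k$ is stable, then so is each nonchaotic signal. Such signals contain arbitrarily long constant blocks. The second is for $K=2$ and $d=2,3$: if $\KK_1\cap\KK_2=\{0\}$, then almost every signal is stable for every non-atomic ergodic measure. The size of the set of stable signals, measured by Hausdorff dimension, has been studied without \eqref{eq:lyap} in \cite{DHX08,HLHX}.

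These results lead to two questions. How large can $\cU(\bS)$ be in dimension $d$? Which signals are stable for every stabilizable system at once? We answer the first question exactly, and the second for recurrent signals.

\subsection{A sharp entropy threshold}
Let $p_\sigma(n)$ be the number of distinct blocks of $n$ consecutive letters in $\sigma$. The \emph{block entropy} of $\sigma$ is $h(\sigma)=\lim\frac1n\log p_\sigma(n)$. Two signals whose longest common prefix has length $n$ are at distance $K^{-n}$, so that $\Sig$ has Hausdorff dimension $\dim_H\Sig=1$. Ergodicity always refers to $\theta$-invariant probability measures.

\begin{thm-A}
Let $d,K\ge2$ and let $\bS$ satisfy \eqref{eq:lyap}. Assume that either
\begin{enumerate}
\item[(I)] $\bS$ is stabilizable and $\lambda=K-2+2\cos\frac{\pi}{2d+1}$, or
\item[(II)] $\rho(S_k)<1$ for all $k$ and $\lambda=K\cos\frac{\pi}{d+1}$.
\end{enumerate}
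Then there is a constant $c=c(\bS)$ such that, for every $n$, at most $c\lambda^n$ words $w$ of length $n$ have $\|S_w\|_P=1$. Moreover:
\begin{enumerate}
\item[(1)] every signal $\sigma$ with $h(\sigma)>\log\lambda$ is stable;
\item[(2)] if an ergodic measure $\PP$ has entropy greater than $\log\lambda$, or merely a support of topological entropy greater than $\log\lambda$, then $\PP$-a.e.\ signal is exponentially stable;
\item[(3)] $\dim_H\cU(\bS)\le\log\lambda/\log K$.
\end{enumerate}
The number $\lambda$ is best possible for all $d,K$ in case (I), and for all $d$ and all even $K$ in case (II). For these values there is a system that has an unstable signal with $h(\sigma)=\log\lambda$, has an ergodic measure of entropy $\log\lambda$ concentrated on $\cU(\bS)$, and gives equality in (3).
\end{thm-A}

Statement (1) requires no recurrence. As an instance of (3), the unstable signals of two stable $3\times3$ matrices satisfying \eqref{eq:lyap} have dimension at most $\frac12$, and this value occurs. For fixed $K$ the gap $\log K-\log\lambda$ is of order $d^{-2}$. If \eqref{eq:lyap} is weakened to boundedness of all products, a stabilizable system can have an exponentially small gap; see Example~\ref{ex:bounded}.

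\subsection{Universal recurrent switching signals}
A signal is \emph{recurrent} if each of its prefixes occurs in it infinitely often. It is \emph{uniformly recurrent} if each prefix occurs with bounded gaps. We regard words as elements of the free group $F_K$ on the letters $1,\dotsc,K$. A subgroup of $F_K$ \emph{carries} $\sigma$ if it contains infinitely many prefixes of $\sigma$. For a prefix $u$ of $\sigma$, the \emph{return group} $H_u(\sigma)$ is the subgroup generated by the words $r$ such that $ru$ is a prefix of $\sigma$.

A \emph{partial permutation matrix} is a square $0$--$1$ matrix with at most one entry $1$ in each row and each column. Tuples of such matrices satisfy \eqref{eq:lyap} with $P=I$.

\begin{thm-B}
For a recurrent signal $\sigma\in\Sig$ the following are equivalent.
\begin{enumerate}
\item[(1)] $\sigma$ is stable for every stabilizable $\bS$ satisfying \eqref{eq:lyap}, in every dimension.
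\item[(2)] $\sigma$ is stable for every stabilizable tuple of partial permutation matrices.
\item[(3)] Every finitely generated subgroup of $F_K$ that carries $\sigma$ has finite index.
\end{enumerate}
These conditions hold if all return groups $H_u(\sigma)$ have finite index. If $\sigma$ is uniformly recurrent, this sufficient condition is also necessary, and the convergence in (1) is exponential, uniformly in the starting time.
\end{thm-B}

A signal with property (1) will be called \emph{universal}. Recurrence cannot be omitted from the implication (2)$\Rightarrow$(1), by Example~\ref{ex:nonrec}. Condition (3) can be checked for familiar classes of signals.

\begin{corollary}
\begin{enumerate}
\item[(1)] Let $K=2$, let $\alpha\in(0,1)$ be irrational and let $\beta\in\R$. Then the Sturmian signal
\[
\sigma_n=1+\lfloor(n+1)\alpha+\beta\rfloor-\lfloor n\alpha+\beta\rfloor
\]
is universal. For every $K$, Arnoux--Rauzy signals on $K$ letters and natural codings of regular exchanges of $K$ intervals are universal. No periodic signal is universal.
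\item[(2)] Let $\PP$ be the stationary Markov measure of an irreducible stochastic $K\times K$ matrix $\Pi$. If $\Pi^T\Pi$ is irreducible, then $\PP$-a.e.\ signal is universal. Otherwise there is a stabilizable system satisfying \eqref{eq:lyap} for which $\PP$-a.e.\ signal is unstable.
\end{enumerate}
\end{corollary}

So one fixed signal, with zero entropy and with bounded constant blocks, stabilizes every pair satisfying \eqref{eq:lyap} that can be stabilized at all. Neither matrix has to be stable. The quadratic nature of the Lyapunov function is essential: Sturmian signals are the extremal ones in the counterexamples to the finiteness conjecture in \cite{BM,HMST}.

The same method tells us which finite spectral tests guarantee the stability of a given recurrent signal.

\begin{thm-C}
Let $\sigma\in\Sig$ be recurrent and let $\cW$ be a finite set of nonempty words. The following are equivalent.
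\begin{enumerate}
\item[(1)] $\sigma$ is stable for every $\bS$, of any dimension, that satisfies \eqref{eq:lyap} and has $\rho(S_w)<1$ for all $w\in\cW$.
\item[(2)] The same holds with $\bS$ restricted to tuples of partial permutation matrices.
\item[(3)] Every finitely generated subgroup of $F_K$ that carries $\sigma$ contains a conjugate of $w^m$ for some $w\in\cW$ and some $m\ge1$.
\end{enumerate}
\end{thm-C}

For $\cW=\{1,\dotsc,K\}$ this identifies all recurrent signals for which the conclusion of \cite[Theorem~A]{DHX} holds in every dimension.

\subsection{Almost sure stability}
Our last theorem fixes the system and lets the switching law vary. It turns \cite[Theorem~B]{DHX} into a necessary and sufficient condition, for all $d$ and $K$.

\begin{thm-D}
For $\bS$ satisfying \eqref{eq:lyap} the following are equivalent.
\begin{enumerate}
\item[(1)] For every non-atomic ergodic measure $\PP$, $\PP$-a.e.\ signal is stable.
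\item[(2)] Every recurrent unstable signal is periodic.
\item[(3)] $\dim_H\cU(\bS)=0$.
\item[(4)] There are no distinct words $u,v$ of equal length such that $S_u$ and $S_v$ both map a common nonzero subspace onto itself, isometrically for $\|\cdot\|_P$.
\end{enumerate}
All four hold if $\KK_i\cap\KK_j=\{0\}$ whenever $i\ne j$.
\end{thm-D}

\subsection{Outline}
In Section~\ref{sec2} we replace $\bS$ by a system over a finite field, and hence by a finite graph. The reduction is the device that Malcev \cite{Mal} used for linear groups. Section~\ref{sec3} proves Theorem~A. We have no bound on the size of the graph in terms of $d$, and the main step is to compare it with a path on $d$ vertices by means of a suitable flag of subspaces. Theorems~B and C and the Corollary are proved in Section~\ref{sec4}, using Stallings' description of subgroups by graphs \cite{Sta}. Section~\ref{sec5} proves Theorem~D. Examples are collected in Section~\ref{sec6} and open questions in Section~\ref{sec7}.

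Several of our notions come from other subjects. Carrying by finitely generated subgroups is modelled on the theory of laminations \cite{BFH}. Return groups are studied in \cite{BDD,GGLS}, and they govern finite group extensions of minimal shifts \cite{BGN}. The condition on $\Pi$ in the Corollary appears in Bufetov's ergodic theorems for free semigroups \cite{Buf}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unstable signals and finite models}\label{sec2}

Replacing $S_k$ by $P^{1/2}S_kP^{-1/2}$, we assume from now on that $P=I$, and we write $\|\cdot\|$ for the Euclidean norm. Note that $\bS$ is stabilizable if and only if $\|S_w\|<1$ for some word $w$.

\subsection{Lossless words}
For a word $w$ let
\[
D(w)=\{x\in\R^d:\|S_wx\|=\|x\|\}=\ker(I-S_w^TS_w).
\]
In particular $D(k)=\KK_k$. Since the norm never increases,
\begin{equation}\label{eq:D}
x\in D(uv)\iff x\in D(u)\ \text{ and }\ S_ux\in D(v).
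\end{equation}
Call $w$ \emph{lossless} if $D(w)\ne\{0\}$, that is, if $\|S_w\|=1$. Every block of a lossless word is lossless. Let $X=X(\bS)$ be the set of signals all of whose prefixes are lossless; it is a close relative of the Mather set of \cite{Mor}. The set $X$ is closed, $\theta X\subset X$, and $X\subset\cU(\bS)$. If its elements have $p_X(n)$ distinct prefixes of length $n$, then $\htop(X)=\lim\frac1n\log p_X(n)$. We give the empty set entropy and dimension $0$.

\begin{lem}\label{lem:X}
Let $\bS$ satisfy \eqref{eq:lyap}.
\begin{enumerate}
\item[(1)] A word that occurs infinitely often in an unstable signal is a prefix of an element of $X$. In particular, every recurrent unstable signal lies in $X$.
\item[(2)] Every unstable $\sigma$ has $h(\sigma)\le\htop(X)$, and $\dim_H\cU(\bS)=\htop(X)/\log K$.
\item[(3)] If $\PP$ is ergodic, then either its support lies in $X$, or $\PP$-a.e.\ signal is exponentially stable.
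\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\sigma$ be unstable. A word $w$ that occurs infinitely often in $\sigma$ has infinitely many disjoint occurrences, so $\|S_w\|=1$. Choose $n_i\to\infty$ such that $\theta^{n_i}\sigma$ begins with $w$ and converges to a signal $\tau$. Every prefix of $\tau$ occurs infinitely often in $\sigma$. Hence $\tau\in X$.

(2) We may assume that $\cU(\bS)\ne\varnothing$. Fix $m$. By (1), for each unstable $\sigma$ there is a $t$ such that all blocks of length $m$ in $\theta^t\sigma$ are prefixes of elements of $X$. Then $p_\sigma(jm)\le t+p_X(m)^j$ for all $j$, so $h(\sigma)\le\frac1m\log p_X(m)$. The signals that admit a given $t$ are covered by $K^tp_X(m)^j$ cylinders of diameter $K^{-t-jm}$. Taking the countable union over $t$ gives $\dim_H\cU(\bS)\le\log p_X(m)/(m\log K)$. Now let $m\to\infty$. The reverse inequality for the dimension follows from Furstenberg's formula $\dim_HX=\htop(X)/\log K$ for closed invariant sets \cite{Fur}.

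(3) If the support does not lie in $X$, some word $w$ with $\|S_w\|<1$ has a cylinder of positive measure. By Birkhoff's theorem, for a.e.\ $\sigma$ the number of disjoint occurrences of $w$ in $\sigma|n$ grows linearly in $n$.
\end{proof}

\subsection{Folded graphs}
A \emph{folded graph} is a finite nonempty directed graph, with edges labelled by $1,\dotsc,K$, in which each vertex has at most one outgoing and at most one incoming edge with each label. Loops and multiple edges are allowed. The graph is \emph{complete} if ``at most one'' can be replaced by ``exactly one''. Paths follow the direction of the edges, while connectedness ignores it. A word can be \emph{read} from a vertex if it labels a path starting there.

A folded graph defines partial permutation matrices $\bT=(T_1,\dotsc,T_K)$: put $T_ke_x=e_y$ if a $k$-edge goes from $x$ to $y$, and $T_ke_x=0$ if no $k$-edge leaves $x$. We have $\|T_w\|=1$ if $w$ labels a path, and $T_w=0$ otherwise. Therefore $\cU(\bT)=X(\bT)$ is the set of labels of infinite paths.

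\begin{lem}\label{lem:complete}
A connected folded graph is complete if and only if every word labels a path.
\end{lem}

\begin{proof}
Necessity is clear. Suppose that the graph is not complete. Let $R$ be the set of vertices reachable by paths from a vertex $x$. If each vertex of $R$ had all $K$ outgoing edges, each letter would permute $R$, and $R$ would be a complete connected component. This is impossible, so some word cannot be read from $x$.

Now suppose that a word $w$ labels a path from $x$ to $y$. Append to $w$ a word that cannot be read from $y$. The longer word can be read from strictly fewer vertices than $w$. After finitely many such steps we have a word that labels no path.
\end{proof}

\subsection{Reduction to a finite field}
An \emph{output system} of dimension $d$ over a field $\F$ consists of matrices $U_k\in\mathrm{GL}_d(\F)$ and $C_k\in\F^{d\times d}$ for $1\le k\le K$. For a word $w$ of length $n$, let $O_w$ be the $nd\times d$ matrix with block rows
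\[
C_{w_1},\quad C_{w_2}U_{w_1},\quad\dotsc,\quad C_{w_n}U_{w_{n-1}}\dotsm U_{w_1}.
\]
The word is \emph{observable} if $O_w$ has rank $d$.

We attach a real output system to $\bS$ as follows. Put $C_k=I-S_k^TS_k$. Since $S_k$ is isometric on $\ker C_k=\KK_k$, we can choose an orthogonal $U_k$ that agrees with $S_k$ there. By \eqref{eq:D} and induction, $\ker O_w=D(w)$, and $U_w=S_w$ on this subspace. Thus
\begin{equation}\label{eq:obs}
w\text{ is observable}\iff\|S_w\|<1.
\end{equation}

An output system over a \emph{finite} field has a folded graph. Its vertex set is $\F^d\setminus\{0\}$, and a $k$-edge goes from $x$ to $U_kx$ whenever $C_kx=0$. The word $w$ can be read from $x$ exactly when $O_wx=0$. So the labels of paths are exactly the unobservable words.

\begin{lem}\label{lem:reduce}
Let $\Phi$ be a finite set of observable words of an output system over any field. There is an output system of the same dimension over a finite field in which the words of $\Phi$ are still observable and every unobservable word is still unobservable.
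\end{lem}

\begin{proof}
For each $w\in\Phi$ choose a nonzero $d\times d$ minor $\Delta_w$ of $O_w$. Let $R$ be the subring generated by $1$, the entries of all $U_k$ and $C_k$, and the inverses of all $\det U_k$ and $\Delta_w$. Let $\mathfrak m$ be a maximal ideal of $R$. The field $R/\mathfrak m$ is finitely generated as a ring, and is therefore finite. Reduce all matrices modulo $\mathfrak m$. Units of $R$ stay nonzero, so each $U_k$ stays invertible and each $w\in\Phi$ stays observable. If $w$ is unobservable, all $d\times d$ minors of $O_w$ vanish in $R$, and hence in $R/\mathfrak m$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The entropy threshold}\label{sec3}

In the first two subsections we fix an output system of dimension $d$ over a finite field $\F$ that has an observable word. Let $\Gamma$ be its graph and $Q=\F^d\setminus\{0\}$ its vertex set.

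\subsection{A flag adapted to the graph}
Enlarge $\Gamma$ by one vertex $\partial$. For each $x\in Q$ and each $k$, add a $k$-edge from $x$ to $\partial$ if no $k$-edge leaves $x$, and add a $k$-edge from $\partial$ to $x$ if no $k$-edge enters $x$. In the enlarged graph $\widehat\Gamma$, every $x\in Q$ has exactly one outgoing and one incoming $k$-edge. Their other endpoints are
\[
f_k^+(x)=\begin{cases}U_kx,&x\in\ker C_k,\\ \partial,&\text{otherwise,}\end{cases}
\qquad
f_k^-(x)=\begin{cases}U_k^{-1}x,&x\in U_k\ker C_k,\\ \partial,&\text{otherwise.}\end{cases}
\]
A complete flag $\F^d=W_0\supset W_1\supset\dots\supset W_d=\{0\}$ partitions the vertices of $\widehat\Gamma$ into the \emph{cells} $Q_0=\{\partial\}$ and $Q_i=W_{i-1}\setminus W_i$ for $1\le i\le d$.

\begin{lem}\label{lem:flag}
There are a complete flag and a partition of $\{1,\dotsc,d\}$ into intervals of one or two elements with the following property. For each interval $\{j+1,\dotsc,j'\}$ of the partition there are a letter $k$ and indices $p^+,p^-\in\{0,\dotsc,j\}$ such that
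\[
f_k^+(Q_{j+1})\subset Q_{p^+}\qquad\text{and}\qquad f_k^-(Q_{j'})\subset Q_{p^-}.
\]
\end{lem}

\begin{proof}
Suppose that $W_0,\dotsc,W_j$ and the partition of $\{1,\dotsc,j\}$ have been constructed, and that $W=W_j\ne\{0\}$. If
\begin{equation}\label{eq:inv}
W\subset\ker C_k\quad\text{and}\quad U_kW=W
\end{equation}
held for every $k$, then $W\subset\ker O_w$ for every $w$, and no word would be observable. Fix a letter $k$ for which \eqref{eq:inv} fails.

We claim that there are a hyperplane $L^+$ of $W$ and an index $p^+\le j$ with $f_k^+(W\setminus L^+)\subset Q_{p^+}$. If $W\not\subset\ker C_k$, take $p^+=0$ and let $L^+$ be any hyperplane of $W$ containing $W\cap\ker C_k$. If $W\subset\ker C_k$, then $U_kW\ne W$, and so $U_kW\not\subset W_j$ by comparing dimensions. Let $p^+$ be the least index with $U_kW\not\subset W_{p^+}$; then $1\le p^+\le j$. The matrix $U_k$ induces a nonzero linear map from $W$ to the one-dimensional space $W_{p^+-1}/W_{p^+}$. Its kernel is the required $L^+$.

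Condition \eqref{eq:inv} is equivalent to the pair of conditions $W\subset U_k\ker C_k$ and $U_k^{-1}W=W$. So the same argument, applied to $U_k^{-1}$ and $U_k\ker C_k$, gives a hyperplane $L^-$ of $W$ and an index $p^-\le j$ with $f_k^-(W\setminus L^-)\subset Q_{p^-}$.

If $L^+=L^-$, put $W_{j+1}=L^+$ and add the interval $\{j+1\}$. Otherwise put $W_{j+1}=L^+$ and $W_{j+2}=L^+\cap L^-$, and add the interval $\{j+1,j+2\}$. In both cases $Q_{j+1}=W\setminus L^+$ and $Q_{j'}\subset W\setminus L^-$, as required.
\end{proof}

\subsection{Comparison with a path}
Let $B_0$ be the $d\times d$ matrix with entries $1$ in the positions $(i,i\pm1)$ and $0$ elsewhere. Let $B_1$ be obtained from $B_0$ by putting $1$ in position $(d,d)$. These symmetric nonnegative matrices have the positive eigenvectors $(\sin\frac{i\pi}{d+1})_{i=1}^d$ and $(\sin\frac{i\pi}{2d+1})_{i=1}^d$, respectively. Hence
\begin{equation}\label{eq:B}
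\rho(B_0)=2\cos\frac{\pi}{d+1},\qquad\rho(B_1)=2\cos\frac{\pi}{2d+1}.
\end{equation}
For real $z_1,\dotsc,z_d$ and $z_0=0$, this gives the classical discrete Wirtinger inequalities \cite{FTT}
\begin{align}
\sum_{i=1}^{d-1}z_iz_{i+1}&\le\cos\frac{\pi}{d+1}\ \sum_{i=1}^dz_i^2,\label{eq:W0}\\
\sum_{i=1}^d(z_i-z_{i-1})^2=z^T(2I-B_1)z&\ge\Bigl(2-2\cos\frac{\pi}{2d+1}\Bigr)\sum_{i=1}^dz_i^2.\label{eq:W1}
\end{align}
The next proposition is the central estimate. Its constant does not depend on the field.

\begin{prop}\label{prop:form}
For every function $\varphi\colon Q\to\R$,
\[
\sum_{\text{edges }x\to y\text{ of }\Gamma}\varphi(x)\varphi(y)\le\Bigl(K-2+2\cos\frac{\pi}{2d+1}\Bigr)\sum_{x\in Q}\varphi(x)^2.
\]
\end{prop}

\begin{proof}
Put $\varphi(\partial)=0$. In $\widehat\Gamma$, every vertex of $Q$ has $K$ outgoing and $K$ incoming edges. Expanding the squares therefore gives
\[
\mathcal E:=\frac12\sum_{\text{edges }x\to y\text{ of }\widehat\Gamma}\bigl(\varphi(x)-\varphi(y)\bigr)^2
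=K\sum_{x\in Q}\varphi(x)^2-\sum_{\text{edges }x\to y\text{ of }\Gamma}\varphi(x)\varphi(y).
\]
We have to show that $\mathcal E\ge(2-2\cos\frac{\pi}{2d+1})\sum_x\varphi(x)^2$.

Take the flag and the partition of Lemma~\ref{lem:flag}. For each interval $\{j+1,\dotsc,j'\}$, with its letter $k$, select the outgoing $k$-edge of every vertex of $Q_{j+1}$ and the incoming $k$-edge of every vertex of $Q_{j'}$. No edge is selected twice. Indeed, a selected edge joins the vertex that selects it to a cell of strictly smaller index, so the edge determines that vertex. If one vertex selects two edges, then one leaves it, the other enters it, and neither is a loop.

Let $\psi_i=\bigl(\sum_{x\in Q_i}\varphi(x)^2\bigr)^{1/2}$ and $M_i=\max(\psi_0,\dotsc,\psi_i)$, so that $\psi_0=M_0=0$. Suppose that $f=f_k^\pm$ maps $Q_i$ into $Q_p$, where $p\le j$. Then $f$ is injective on $Q_i$ or constantly equal to $\partial$, and in both cases $\sum_{x\in Q_i}\varphi(f(x))^2\le\psi_p^2\le M_j^2$. Writing $t_+=\max(t,0)$, we get from the triangle inequality
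\[
\sum_{x\in Q_i}\bigl(\varphi(x)-\varphi(f(x))\bigr)^2\ge(\psi_i-M_j)_+^2.
\]
For an interval $J=\{j+1,\dotsc,j'\}$ of the partition put $a_J=(\psi_{j+1}-M_j)_+$ and $b_J=(\psi_{j'}-M_j)_+$. Keeping only the selected edges in $\mathcal E$, we obtain
\begin{equation}\label{eq:E}
\mathcal E\ge\sum_J\frac{a_J^2+b_J^2}{2}.
\end{equation}

We now build a vector to which \eqref{eq:W1} applies. Put $z_0=0$. At the right end of $J$ put
\[
z_{j'}=M_{j'}=M_j+\max(a_J,b_J),
\]
and if $J$ has two elements put $z_{j+1}=M_j+\frac12(a_J+b_J)$. Note that $z_j=M_j$ in all cases.

If $J$ has one element, then $a_J=b_J$. So $(z_{j+1}-z_j)^2=\frac12(a_J^2+b_J^2)$, and $z_{j+1}\ge\psi_{j+1}$. If $J$ has two elements, then
\[
(z_{j+1}-z_j)^2+(z_{j+2}-z_{j+1})^2=\Bigl(\frac{a_J+b_J}{2}\Bigr)^2+\Bigl(\frac{a_J-b_J}{2}\Bigr)^2=\frac{a_J^2+b_J^2}{2}.
\]
Since $z_{j+1}\ge M_j+\min(a_J,b_J)$, we also have
\[
z_{j+1}^2+z_{j+2}^2\ge(M_j+a_J)^2+(M_j+b_J)^2\ge\psi_{j+1}^2+\psi_{j+2}^2.
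\]
Summing over $J$ and using \eqref{eq:E}, we find
\[
\mathcal E\ge\sum_{i=1}^d(z_i-z_{i-1})^2\qquad\text{and}\qquad\sum_{i=1}^dz_i^2\ge\sum_{i=1}^d\psi_i^2=\sum_{x\in Q}\varphi(x)^2.
\]
Inequality \eqref{eq:W1} now gives the result.
\end{proof}

\subsection{Counting unobservable words}
We prove the counting statement of Theorem~A in a more general form.

\begin{theorem}\label{thm:count}
Consider an output system of dimension $d\ge2$ over an arbitrary field, and let $N_n$ be the number of its unobservable words of length $n$.
\begin{enumerate}
\item[(I)] If some word is observable, then $N_n\le c\bigl(K-2+2\cos\frac{\pi}{2d+1}\bigr)^n$.
\item[(II)] If the constant word $k^d$ is observable for every letter $k$, then $N_n\le c\bigl(K\cos\frac{\pi}{d+1}\bigr)^n$.
\end{enumerate}
Here $c$ depends on the system but not on $n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduce}, with $\Phi$ consisting of one observable word in case (I) and of the words $k^d$ in case (II). This preserves the hypothesis and does not decrease $N_n$. So we may assume that the field is finite. Let $A$ be the adjacency matrix of $\Gamma$, with edges counted with multiplicity. Let $\lambda$ be the base of the exponential in the statement. We claim that
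\begin{equation}\label{eq:num}
\langle A\varphi,\varphi\rangle\le\lambda\|\varphi\|^2\qquad\text{for all }\varphi\in\R^Q.
\end{equation}
In case (I) this is Proposition~\ref{prop:form}. In case (II) no path is labelled $k^d$, so the $k$-edges divide $Q$ into disjoint paths with at most $d$ vertices each. Apply \eqref{eq:W0} to each of these paths, padding with zeros, and sum over the paths and over $k$. (This step is an elementary case of the inequality of Haagerup and de la Harpe for nilpotent contractions \cite{HH}.)

For complex $\varphi$ we have $|\langle A\varphi,\varphi\rangle|\le\langle A|\varphi|,|\varphi|\rangle$. By \eqref{eq:num}, the numerical radius $\nu(A)=\max_{\|\varphi\|=1}|\langle A\varphi,\varphi\rangle|$ is thus at most $\lambda$. Berger's power inequality states that $\nu(A^n)\le\nu(A)^n$; see \cite{Pea}. Each unobservable word labels a path, and therefore
\[
N_n\le\langle A^n\mathbf 1,\mathbf 1\rangle\le|Q|\,\lambda^n.\qedhere
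\]
\end{proof}

\begin{proof}[Proof of Theorem A]
Consider the output system attached to $\bS$. In case (I) it has an observable word, by \eqref{eq:obs}. In case (II), for each $k$ some word $k^m$ is observable. The Cayley--Hamilton theorem for $U_k$ then shows that $k^d$ is observable. Theorem~\ref{thm:count} bounds the number of lossless words of length $n$ by $c\lambda^n$. Hence $\htop(X)\le\log\lambda$. Statements (1)--(3) follow from Lemma~\ref{lem:X}, since the entropy of a measure is at most the topological entropy of its support.

For sharpness we use two folded graphs on the vertices $1,\dotsc,d$.

In case (I), let the letter $2$ exchange the vertices in each of the pairs $\{1,2\},\{3,4\},\dotsc$, and let the letter $1$ do the same for $\{2,3\},\{4,5\},\dotsc$. Exactly one of these letters leaves the vertex $d$ unpaired; give it a loop there. The letter $1$ has no edge at the vertex $1$. Give every letter $k\ge3$ a loop at every vertex. The graph is connected and not complete, so its tuple $\bT$ is stabilizable by Lemma~\ref{lem:complete}. Its adjacency matrix is $B_1+(K-2)I$.

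In case (II) with $K$ even, let half of the letters act by $i\mapsto i+1$ for $i<d$, and the other half by $i\mapsto i-1$ for $i>1$. Every $T_k$ is nilpotent, and the adjacency matrix is $\frac K2B_0$.

Both graphs are strongly connected, and by \eqref{eq:B} their adjacency matrices have spectral radius $\lambda$. A word labels at most $d$ paths, so $\htop(X(\bT))=\log\lambda$. Lemma~\ref{lem:X}(2) gives equality in (3). The subshift $X(\bT)$ has an ergodic measure of maximal entropy \cite[Chapter~8]{Wal}. Finally, take an infinite path that contains every finite path. Its label is an unstable signal with block entropy $\log\lambda$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Switched systems driven by recurrent signals}\label{sec4}

\subsection{From matrices to subgroups}
A \emph{walk} in a folded graph may cross a $k$-edge backwards, and it then reads $k^{-1}$. The labels of the closed walks at a vertex $q$ form a subgroup $\pi(\Gamma,q)$ of $F_K$. We use the following standard facts \cite{Sta,KM}.
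\begin{enumerate}
\item[(F1)] A reduced word lies in $\pi(\Gamma,q)$ if and only if it is itself the label of a closed walk at $q$. For a word without inverse letters, this walk is a path.
\item[(F2)] The groups $\pi(\Gamma,q)$ of connected folded graphs are exactly the finitely generated subgroups of $F_K$.
\item[(F3)] If $\Gamma$ is connected, then $\pi(\Gamma,q)$ has finite index if and only if $\Gamma$ is complete.
\end{enumerate}
We say that a graph \emph{avoids} a set of words if none of them labels a path.

\begin{prop}\label{prop:transfer}
Let $\sigma$ be recurrent and let $\Phi$ be a finite set of nonempty words. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma$ is unstable for some $\bS$ that satisfies \eqref{eq:lyap} and has $\|S_w\|_P<1$ for all $w\in\Phi$.
\item[(b)] $\sigma$ is unstable for some tuple $\bT$ of partial permutation matrices with $T_w=0$ for all $w\in\Phi$.
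\item[(c)] There are a connected folded graph $\Gamma$ avoiding $\Phi$ and a vertex $q$ such that $\pi(\Gamma,q)$ carries $\sigma$.
\item[(d)] There are a connected folded graph $\Gamma$ avoiding $\Phi$, a vertex $q$ and a prefix $u$ of $\sigma$ such that $H_u(\sigma)\subset\pi(\Gamma,q)$.
\end{enumerate}
\end{prop}

\begin{proof}
By recurrence $H_u(\sigma)$ carries $\sigma$, so (d) implies (c). Under (c), arbitrarily long prefixes of $\sigma$ label paths by (F1), and this gives (b). Clearly (b) implies (a).

Assume (a). All prefixes of $\sigma$ are lossless by Lemma~\ref{lem:X}(1). By \eqref{eq:obs} and Lemma~\ref{lem:reduce}, there is a folded graph $\Gamma_0$ that avoids $\Phi$ and in which every prefix of $\sigma$ labels a path. The sets of vertices from which $\sigma|n$ can be read are nonempty, and they decrease with $n$. So they are equal to one set $Y$ for all $n\ge n_0$, where $n_0\ge1$. Put $u=\sigma|n_0$.

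Form a new graph whose vertices are the sets of $|Y|$ vertices of $\Gamma_0$. Draw a $k$-edge from $Z$ to $Z'$ if a $k$-edge leaves every vertex of $Z$ and $Z'$ is the set of their endpoints. This graph is folded and avoids $\Phi$. Let $\Gamma$ be the connected component of $Y$.

Suppose that $ru$ is a prefix of $\sigma$. Then $ru$ can be read from every vertex in $Y$. Hence $r$ labels a path in $\Gamma$ from $Y$ to a set $Y'$, and $u$ can be read from every vertex in $Y'$. This means that $Y'\subset Y$, and so $Y'=Y$. Thus $r\in\pi(\Gamma,Y)$, which proves (d).
\end{proof}

\begin{proof}[Proof of Theorem B]
Statement (1) fails if and only if Proposition~\ref{prop:transfer}(a) holds for some one-element set $\Phi$. Statement (2) is related to (b) in the same way. By (F3) and Lemma~\ref{lem:complete}, a connected folded graph avoids some word if and only if its group has infinite index. In view of (F2), statement (3) fails if and only if (c) holds for some one-element set $\Phi$. So (1)--(3) are equivalent. If they fail, (d) puts some $H_u(\sigma)$ inside a subgroup of infinite index. This proves the sufficient condition.

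Now let $\sigma$ be uniformly recurrent. The group $H_u(\sigma)$ is generated by the words that run from the start of one occurrence of $u$ to the start of the next. There are finitely many such words. As $H_u(\sigma)$ carries $\sigma$, statement (3) forces it to have finite index. Finally, if $\sigma$ is stable for $\bS$, it has a prefix $w$ with $\|S_w\|<1$. For some $L$, every block of length $L$ in $\sigma$ contains $w$. Hence $\|S_v\|\le\|S_w\|^{\lfloor n/L\rfloor}$ for every block $v$ of $\sigma$ of length $n\ge L$.
\end{proof}

\begin{proof}[Proof of Theorem C]
Put $\Phi_m=\{w^m:w\in\cW\}$. We have $\rho(S_w)<1$ for all $w\in\cW$ if and only if, for some $m$, we have $\|S_v\|<1$ for all $v\in\Phi_m$. So (1) fails if and only if Proposition~\ref{prop:transfer}(a) holds for some $\Phi_m$, and likewise for (2) and (b). To match (3) with (c), it remains to prove the following for a connected folded graph $\Gamma$ and a nonempty word $w$: all powers of $w$ label paths if and only if $\pi(\Gamma,q)$ contains a conjugate of a positive power of $w$.

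Reading $w$ is a partial injection of a finite set. So all powers of $w$ label paths if and only if some $w^m$ labels a closed path. By connectedness, such a path gives a conjugate of $w^m$ in $\pi(\Gamma,q)$. Conversely, the reduced form of a conjugate of $w^m$ is $gvg^{-1}$, where $v$ is a cyclic rotation of $w^m$. If it lies in $\pi(\Gamma,q)$, it labels a closed walk by (F1). Since $\Gamma$ is folded, $v$ then labels a closed path. Hence so does $w^m$.
\end{proof}

\subsection{Sturmian and Markovian signals}

\begin{proof}[Proof of the Corollary]
(1) The blocks of a Sturmian signal, of an Arnoux--Rauzy signal, or of the natural coding of a regular interval exchange form a uniformly recurrent tree set \cite[Section~3.1]{BDD}. The Return Theorem of Berth\'e et al.\ \cite[Theorem~4.5]{BDD} states that, in a uniformly recurrent tree set containing all $K$ letters, the first return words to any block form a basis of $F_K$. Left and right return words to $u$ are conjugate by $u$, and the left ones generate $H_u(\sigma)$. Thus $H_u(\sigma)=F_K$ for all prefixes $u$, and Theorem~B applies. A periodic signal $www\dotsm$ is carried by the cyclic group generated by $w$, which has infinite index.

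(2) Call a word \emph{admissible} if $\Pi_{ij}>0$ for each of its blocks $ij$. Declare two letters related if they have a common predecessor, and take the equivalence relation this generates. Then $\Pi^T\Pi$ is irreducible if and only if there is only one class.

Suppose first that there are several classes. Take them as vertices. For each letter $i$ draw one $i$-edge, from the class of $i$ to the class that contains the successors of $i$. This folded graph is connected, since $\Pi$ is irreducible. It is not complete, since it has at least two vertices and only $K$ edges. So its tuple is stabilizable. Every admissible word labels a path, and hence $\PP$-a.e.\ signal is unstable.

Suppose now that there is one class. For $\PP$-a.e.\ $\sigma$, all blocks are admissible and every admissible word occurs infinitely often. Fix such a $\sigma$; it is recurrent. Put $a=\sigma_1$. Call a word $v$ a \emph{cycle} if it begins with $a$ and $va$ is admissible, and let $H$ be the group generated by the cycles. By Theorem~B it suffices to show that $H\subset H_u(\sigma)$ for each prefix $u$, and that $H=F_K$.

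If a word $ru$ begins with $u$ and occurs in $\sigma$ directly after a prefix $g$, then $g$ and $gr$ lie in $H_u(\sigma)$, and hence so does $r$. Choose a cycle $p$ that begins with $u$. For any cycle $v$, this observation applies to $r=p$ and to $r=pv$. So $v\in H_u(\sigma)$.

For each letter $i$ choose a word $g_i$ such that $g_ii$ is admissible and begins with $a$; take $g_a$ empty. The coset $Hg_i$ does not depend on this choice. Indeed, fix a word $t$ beginning with $i$ such that $ta$ is admissible. Then $g_it$ is a cycle, so $Hg_i=Ht^{-1}$. It follows that $Hg_j=Hg_ii$ whenever $\Pi_{ij}>0$. Thus letters with a common predecessor have the same coset, and so $Hg_j=Hg_a=H$ for all $j$. The relation $Hg_j=Hg_ii$ now shows that every letter $i$ lies in $H$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost sure stability under non-atomic laws}\label{sec5}

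The proof below uses the fact that a decreasing sequence of subspaces is eventually constant. This way of producing words of spectral radius one goes back to \cite{LW}.

\begin{proof}[Proof of Theorem D]
(4)$\Rightarrow$(2). Let $\sigma$ be recurrent and unstable. The subspaces $D(\sigma|n)$ decrease, and they are nonzero by Lemma~\ref{lem:X}(1). So there is a prefix $p$ such that $D(\sigma|n)=E:=D(p)$ for all $n\ge|p|$. If $rp$ is a prefix of $\sigma$, then $E=D(rp)$, and \eqref{eq:D} gives $E\subset D(r)$ and $S_rE\subset E$. Hence $S_r$ maps $E$ isometrically onto itself. If $r$ and $r'$ are two nonempty words of this kind, then (4), applied to $rr'$ and $r'r$, gives $rr'=r'r$. Commuting nonempty words have the same primitive root. Thus arbitrarily long prefixes of $\sigma$ are powers of one word, and $\sigma$ is periodic.

(2)$\Rightarrow$(1). Almost every signal is recurrent by Poincar\'e's theorem, and there are only countably many periodic signals.

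(1)$\Rightarrow$(3). If $\dim_H\cU(\bS)>0$, then $\htop(X)>0$ by Lemma~\ref{lem:X}(2). By the variational principle, $X$ carries an ergodic measure of positive entropy. Such a measure is non-atomic, and it is concentrated on unstable signals.

(3)$\Rightarrow$(4). If $u$ and $v$ violate (4), then all infinite concatenations of $u$ and $v$ are unstable. They form a set of dimension $\log2/(|u|\log K)>0$.

For the last assertion, let $u$ and $v$ violate (4), with common subspace $E$. Let $g$ be their longest common prefix, followed by the letter $i$ in $u$ and by $j\ne i$ in $v$. By \eqref{eq:D}, the nonzero subspace $S_gE$ lies in $\KK_i\cap\KK_j$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec6}

The first example shows that, for the Fibonacci signal, strict contraction occurs after a time that depends only on $d$.

\begin{example}\label{ex:fib}
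Let $K=2$. Define the Fibonacci words by $s_0=1$, $s_1=12$ and $s_{n+1}=s_ns_{n-1}$; each is a prefix of the next. We claim that a pair satisfying \eqref{eq:lyap} is stabilizable if and only if $\|S_{s_{2d}}\|_P<1$.

Let the pair be stabilizable, and suppose that $D(s_n)=D(s_{n+2})=E\ne\{0\}$ for some $n\ge2$. The word $s_{n+2}$ equals $s_{n+1}s_n$, and it begins with $s_ns_n$. By \eqref{eq:D}, both $U_{s_n}$ and $U_{s_{n+1}}$ map $E$ onto itself. The words $s_n$ and $s_{n+1}$ generate $F_2$, so $U_1$ and $U_2$ also map $E$ onto itself. Since $E\subset D(12)$, we get $E\subset\KK_1$ and $E=U_1E\subset\KK_2$. Then every word is lossless, a contradiction. So the dimension of $D(s_{2j})$ drops at each step until it is zero. Also $D(s_2)\ne\R^d$, since $S_1$ and $S_2$ are not both orthogonal. Hence $D(s_{2d})=\{0\}$. The converse is clear.
\end{example}

Aperiodicity and uniform recurrence do not suffice for universality.

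\begin{example}
The Thue--Morse signal $12212112\dotsm$ is a concatenation of the words $12$ and $21$. Take
\[
S_1=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix},\qquad S_2=S_1^T.
\]
Both matrices are nilpotent, and $S_1S_2$ and $S_2S_1$ both fix $e_2$. So the Thue--Morse signal is unstable. This pair is the extremal system of Theorem~A in case (II) for $d=3$ and $K=2$.
\end{example}

Next we show that Theorem~B needs recurrence.

\begin{example}\label{ex:nonrec}
Let $S_1=\operatorname{diag}(1,0)$, and let $S_2$ be the rotation through $2\pi\alpha$ with $\alpha$ irrational. This pair is stabilizable, because $\rho(S_1S_2)=|\cos2\pi\alpha|<1$. Let $(r_i)$ be a sequence of nonnegative integers in which every finite sequence of nonnegative integers occurs infinitely often as a block. The multiples of $\alpha$ along any arithmetic progression are dense modulo $1$. So we can choose integers $n_i\ge r_i$ with
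\[
n_i\equiv r_i\pmod{i!}\qquad\text{and}\qquad\cos2\pi n_i\alpha>1-2^{-i}.
\]
Along $\sigma=1\,2^{n_1}\,1\,2^{n_2}\dotsm$ the norms of the products stay above $\prod_i(1-2^{-i})>0$. So $\sigma$ is not universal.

On the other hand, consider a folded graph on $m$ vertices that avoids some word. It then avoids a word of the form $1\,2^{t_1}\dotsm1\,2^{t_\ell}$. The action of the letter $2$ extends to a permutation, whose order divides $m!$. Hence, if $n\ge t$ and $n\equiv t\pmod{m!}$, any path labelled $2^n$ can be replaced by a path labelled $2^t$ with the same endpoints. Choose $i\ge m$ with $(r_{i+1},\dotsc,r_{i+\ell})=(t_1,\dotsc,t_\ell)$. Then the block $1\,2^{n_{i+1}}\dotsm1\,2^{n_{i+\ell}}$ of $\sigma$ labels no path. So $\sigma$ is stable for every stabilizable pair of partial permutation matrices.
\end{example}

Finally, \eqref{eq:lyap} cannot be replaced by boundedness of the products.

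\begin{example}\label{ex:bounded}
Let $w$ be a word of length $d$, and index a basis of $\R^d$ by the proper prefixes $p$ of $w$, including the empty one. Let $p'$ be the longest suffix of $pk$ that is a prefix of $w$. Put $S_ke_p=e_{p'}$ if $p'\ne w$, and $S_ke_p=0$ otherwise. These matrices do not increase the $\ell^1$ norm, and $S_w=0$. Yet every signal that omits $w$ is unstable. So a signal that is stable for all stabilizable systems with bounded products must contain every word.

For the constant word $w=1^d$ with $d\ge2$, the signals omitting $w$ form a subshift of entropy $\log r$, where $r$ is the largest root of $r=K-(K-1)r^{-d}$. This root tends to $K$ exponentially fast in $d$. Already for $K=2$ and $d=3$ we have $r\approx1.839$, while $2\cos\frac\pi7\approx1.802$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec7}

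Among stabilizable systems satisfying \eqref{eq:lyap}, partial permutation matrices are the worst case in two senses. In each dimension they attain the largest possible Hausdorff dimension of the set of unstable signals. Taken over all dimensions, they detect every recurrent signal that is not universal.

Theorem~\ref{thm:count} uses no Lyapunov matrix. It applies to any switched linear system with invertible modes that has one observable switching sequence. It complements the bounds of Mason and Girard \cite{MG}, for the dual problem of controllability, on the length of the shortest good sequence.

We have not found the best constant in case (II) of Theorem~A for odd $K$. Moreover, our constant $c$ depends on the size of the finite field, and hence on the system. The test word of Example~\ref{ex:fib} does not depend on the system, but its length is exponential in $d$. This suggests the following question.

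\begin{problem}
Is there, for fixed $K$ and each $d$, a word $w$ of length polynomial in $d$ such that $\|S_w\|_P<1$ for every stabilizable $d$-dimensional system satisfying \eqref{eq:lyap}?
\end{problem}

\end{document}
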